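# Minimization with perturbed differential inequality constraints yields complete Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Keywords** Complete Lyapunov function, Chain-recurrent set, Meshfree collocation, Quadratic programming, Convergence rate

**MSC2020** 37M22, 37B35, 37B20, 90C20, 46N20

**Abstract**

Quadratic programming in reproducing kernel Hilbert spaces is used to compute complete Lyapunov functions, but the known convergence theorems do not show that the limit is one. We construct quadratic programs for which it is, with probability one. They use finitely many values of the vector field and no information about its dynamics.

For every Lipschitz vector field, every compact region in $\mathbb R^d$ and every translation-invariant kernel of Sobolev order $\sigma>d/2+2$, the solutions converge in $H^\sigma$ at an algebraic rate. The exponent is small but independent of the system. The limit depends Hölder continuously on the vector field. In the region, its orbital derivative is negative exactly outside the chain-recurrent set of the maximal invariant subset. For almost every choice of a random linear term in the cost, its values also distinguish all chain-transitive components. The collocation points with nonzero multipliers on the finer levels converge to the chain-recurrent set.

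## 1 Introduction

Meshfree collocation looks for the function of smallest norm in a reproducing kernel Hilbert space $H$ that satisfies finitely many linear conditions [20]. If the conditions include inequalities, this is a quadratic program. An important application is the autonomous ODE

$$\dot x=f(x),\qquad x\in\mathbb R^d.\tag{1}$$

Let $\Omega$ be compact, and let $\mathcal R$ be the chain-recurrent set of the flow restricted to the maximal invariant subset of $\Omega$. Write $\dot v=\nabla v\cdot f$. A $C^1$ function $v$ is a *complete Lyapunov function* (CLF) on $\Omega$ if

- (L1) $\dot v<0$ on $\Omega\setminus\mathcal R$;
- (L2) $v$ is constant on each chain-transitive component of $\mathcal R$, and $v(\mathcal R)$ is nowhere dense;
- (L3) $v$ takes different values on different components.

The existence of such functions goes back to Conley [6]; for smooth versions see [3, 9, 12, 15].

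To compute one, Giesl, Hafstein, Suhr and Wendland [13] choose a compact set $\Gamma\subset\Omega\setminus\mathcal R$ and discretize

$$\begin{cases}\text{minimize}&\|v\|_H\\ \text{subject to}&\dot v=-1\text{ on }\Gamma,\qquad \dot v\le0\text{ on }\Omega\setminus\Gamma.\end{cases}\tag{2}$$

They prove strong convergence of the discrete solutions; see [10, 11] for related problems and [1] for the earlier collocation approach. However, the limit is only known to be a *candidate*, meaning that $\dot v\le0$, and [13, Example 3.5] illustrates the failure of (L1). Their criterion for reading off $\mathcal R$ from the Karush–Kuhn–Tucker (KKT) multipliers assumes that the limit is a CLF.

A different approach approximates a time-$T$ map by a graph of cells [2, 14, 16]. It has convergence results under grid refinement and produces piecewise constant approximations of Conley's function. To our knowledge, no method was known to converge to a differentiable CLF for arbitrary systems, or to do so at a rate independent of the dynamics.

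In this paper we give such a method. We assume only that $f$ is Lipschitz and that the kernel is translation invariant of Sobolev order $\sigma>d/2+2$. The $n$-th quadratic program uses $O(N)$ values of $f$ and has $O(N\log N)$ constraints, where $N=2^{nd}$. We prove the following about its solution $v_n$.

1. There is a limit $v$ with $\|v_n-v\|_H\le C2^{-\mu n}$, where $\mu>0$ does not depend on the system. The map $f\mapsto v$ is Hölder continuous from the supremum norm to $H$, on sets of uniformly bounded and uniformly Lipschitz fields (Theorem 2.6).
2. The limit satisfies (L1) and (L2) (Theorem 3.3).
3. The points with nonzero KKT multipliers, apart from those on the coarsest levels, converge to $\mathcal R$ in the Hausdorff distance (Theorem 3.4).
4. For almost every choice of a random linear term in the cost, the limit satisfies (L3), even if there are uncountably many components (Theorem 3.5).

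The exceptional set in the last statement cannot be avoided by a method that is continuous in $f$ (Example 4.2). The exponent $\mu$ is very small, and we make no claim about practical efficiency.

We change (2) in three ways. First, $\dot v\le0$ is replaced by the linear inequalities

$$\nabla v(x)\cdot(f(x)+u)\le b(x,u),\qquad b(x,u)\asymp|u|^m\ \text{ for }x\in\Omega,\tag{3}$$

for all small perturbations $u$ and a large exponent $m$. Second, the equality constraint is replaced by a reward for strict decrease on every cube at every scale. Third, we add the random linear term. The key to the rate is Proposition 2.5: a function that almost satisfies (3) is $C^1$-close to one that satisfies it exactly and has almost no larger norm. This holds although Slater's condition fails whenever $\mathcal R\neq\emptyset$.

Several ingredients have precedents. For $m=2$, (3) corresponds to the Hamilton–Jacobi inequality of the Mañé Lagrangian [4, 8]. The function $e$ below is a version of Pageault's Conley barrier [18]. Box counting is used to compare notions of chain recurrence in [21], and the smoothing of value functions is standard in converse Lyapunov theory [17]. The slack variables resemble those of support vector machines [7], and the final covering argument follows the pattern of [19].

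Section 2 introduces the minimization problem and proves convergence. Section 3 shows that the limit is a CLF and locates $\mathcal R$. Section 4 contains two examples and Section 5 the conclusions.

## 2 Minimization problem

Throughout, $|\cdot|$ is the maximum norm, and distances and diameters refer to it. Let $D=[0,1]^d$, and let $\Omega\subset[1/4,3/4]^d$ be nonempty and compact. This position can be achieved by an affine change of variables.

We assume that $f:\mathbb R^d\to\mathbb R^d$ is bounded by $M\ge1$ and has Lipschitz constant at most $M$. Only values on $D$ enter the method, so a locally Lipschitz field may be cut off outside $D$. The method does not use $M$. Set $\kappa=M+2$.

Let $H$ have the reproducing kernel $K(x,y)=\Phi(x-y)$ on $\mathbb R^d$, where $\hat\Phi(\omega)\asymp(1+|\omega|^2)^{-\sigma}$ and $\sigma>d/2+2$. Then $H=H^\sigma(\mathbb R^d)$, and $\|v\|_H^2$ is a constant multiple of $\int|\hat v|^2/\hat\Phi$ [20, Chapter 10]. The Wendland kernels of class $C^4$ or higher are examples, with any support radius.

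For $0<s\le1$ let $\varrho_s\geq 0$ be a standard mollifier supported in $\{|x|\le s\}$. The Sobolev embedding theorem and the Fourier transform give

$$\|v\|_{C^2}\le C\|v\|_H,\qquad\|v*\varrho_s\|_H\le\|v\|_H,\qquad\|w*\varrho_s\|_H\le Cs^{-\sigma}\|w\|_{L^2}.\tag{4}$$

Fix an integer $m\ge2d+2\sigma+1$. The constants $C,c>0$ may change from line to line. They depend only on $d,M,\Phi,m$ and the parameters $a_1,a_2,a_3,A$ of Section 2.1.

For $z=(x,u)\in\mathbb R^{2d}$ define

$$Lv(z)=\nabla v(x)\cdot(f(x)+u),\qquad r(z)=\max\{\operatorname{dist}(x,\Omega),|u|\}.$$

The function $r$ is 1-Lipschitz, and $\{r\le1/4\}$ is contained in $Z:=D\times[-1,1]^d$.

A *curve* is a continuous, piecewise $C^1$ map $\gamma:[0,T]\to\mathbb R^d$. We put $z_\gamma=(\gamma,\dot\gamma-f(\gamma))$ and $r_\gamma=r(z_\gamma)$, so that $\frac d{dt}v(\gamma)=Lv(z_\gamma)$. If $T\ge1$ and $|a|,|a'|\le s$, then the curve

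$$\tilde\gamma(t)=\gamma(t)+(1-t/T)a+(t/T)a'\quad\text{satisfies}\quad|z_{\tilde\gamma}-z_\gamma|\le\kappa s.\tag{5}$$

Thus we can move the endpoints by $s$ at the price of increasing $r_\gamma$ by $\kappa s$.

Write $x\to_\varepsilon y$ if there is a curve from $x$ to $y$ with $T\ge1$ and $r_\gamma\le\varepsilon$. Define

$$e(x,y)=\inf\{\varepsilon:x\to_\varepsilon y\text{ and }y\to_\varepsilon x\},\qquad e(x)=e(x,x),\qquad\mathcal R_\varepsilon=\{x:e(x)\le\varepsilon\}.$$

Straight segments show that $e\le\kappa$ on $D\times D$, and (5) gives

$$|e(x,y)-e(x',y')|\le\kappa\max\{|x-x'|,|y-y'|\}.\tag{6}$$

Since $e(x)\ge\operatorname{dist}(x,\Omega)$, the sets $\mathcal R_\varepsilon$ are compact.

**Lemma 2.1** *We have $e(x,y)=0$ if and only if $x$ and $y$ lie in the same chain-transitive component of $\mathcal R$. In particular, $\mathcal R=\mathcal R_0$.*

PROOF: Let $I$ be the maximal invariant subset of $\Omega$ and $S_t$ the flow. An $(\eta,T_0)$-chain consists of points $x_i\in I$ and times $t_i\ge T_0$ with $|S_{t_i}x_i-x_{i+1}|\le\eta$. Two points are in the same component if such chains join them in both directions for all $\eta,T_0>0$. By (5), an $(\eta,1)$-chain from $x$ to $y$ gives $x\to_{\kappa\eta}y$.

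Conversely, let $e(x,y)=0$. Take closed curves $\gamma_k$ through $x$ and $y$ with $r_{\gamma_k}\le1/k$, and extend them periodically. By the Arzelà–Ascoli theorem, any sequence of time shifts of the $\gamma_k$ has a subsequence converging locally uniformly to a solution contained in $\Omega$. Hence $\sup_t\operatorname{dist}(\gamma_k(t),I)\to0$ and $x,y\in I$.

Given $T_0$, follow $\gamma_k$ from $x$ to $y$ for a time at least $T_0$, and divide this time into steps of length between $T_0$ and $2T_0$. Replace the division points by nearest points of $I$. By Gronwall's inequality the jumps of the resulting chain tend to zero. The same applies from $y$ to $x$. $\square$

Let $\psi:\mathbb R\to[0,\infty)$ vanish on $(-\infty,0]$ and interpolate $t^m$ linearly between the points $2^i$, $i\in\mathbb Z$. It is convex and nondecreasing, and

$$t^m\le\psi(t)\le(2t)^m,\qquad\psi'(t)\le m(2t)^{m-1}\qquad(t>0).\tag{7}$$

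Set $b=\psi(r)$ and $Gv=Lv-b$. We call $v\in H$ *admissible* if $Gv\le0$ on $Z$. An admissible function satisfies $\dot v(x)=Gv(x,0)\le0$ for $x\in\Omega$.

### 2.1 Discretized version

Choose any numbers with $0<d\,a_1<a_2<a_3<1$. For each *level* $j\in\mathbb N$ set

$$h_j=2^{-j},\qquad\alpha_j=h_j^{a_2},\qquad\delta_j=h_j^{a_3}.$$

Let $\mathcal Q_j$ be the subdivision of $D$ into $\lceil h_j^{-a_1}\rceil^d$ congruent closed cubes. Cubes of different levels are regarded as distinct, and $c_Q$ is the centre of $Q$. With $\nu=\min\{a_1,a_2-da_1,a_3-a_2,1-a_3\}\in(0,1)$ we have, for $Q\in\mathcal Q_j$,

$$\operatorname{diam}Q\le h_j^\nu,\qquad\alpha_j\,\#\mathcal Q_j\le Ch_j^\nu,\qquad\delta_j/\alpha_j\le h_j^\nu,\qquad h_j/\delta_j\le h_j^\nu.\tag{8}$$

We also set $\varepsilon_j=h_j^{\nu/(m+2)}$.

Let $X_j\subset D$ be any set of at most $Ah_j^{-d}$ points, with $A$ fixed, such that $X_j\cap Q$ has fill distance at most $h_j$ in each $Q\in\mathcal Q_j$. The collocation points of $Q\in\mathcal Q_j$ are

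$$Z_Q=\big\{(x,u):x\in X_j\cap Q,\ u\in\{-t,t\}^d,\ t\in\{\operatorname{dist}(x,\Omega),1,\tfrac12,\dots,2^{-j}\}\big\}.$$

For fixed $x$, the maximum of $Gv(x,u)$ over $|u|=t$ is attained in $\{-t,t\}^d$. It equals

$$\dot v(x)+t\|\nabla v(x)\|_1-\psi(\max\{\operatorname{dist}(x,\Omega),t\}).$$

On $[h_j,1]$ this is piecewise linear in $t$, with breakpoints among the listed values. Since $Gv$ is Lipschitz on $Z$ by (4), it follows that

$$\max_{Q\times[-1,1]^d}Gv\le\max_{Z_Q}Gv+C(1+\|v\|_H)h_j.\tag{9}$$

Finally, choose numbers $\zeta_Q\in[-1,1]$. They are arbitrary until Section 3.3. For $n\in\mathbb N\cup\{\infty\}$ we consider the following problem for $v\in H$ and slack variables $\xi_Q$:

$$\begin{cases}\text{minimize}&\displaystyle\frac12\|v\|_H^2+\sum_{j=1}^n\alpha_j\sum_{Q\in\mathcal Q_j}\big(\xi_Q-\zeta_Qv(c_Q)\big)\\[2mm] \text{subject to}&Lv(z)\le b(z)+\delta_j(\xi_Q-1),\quad z\in Z_Q,\\ &\xi_Q\ge0,\qquad\text{for all }Q\in\mathcal Q_j,\ j\le n.\end{cases}\tag{10}$$

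For finite $n$ it uses $O(2^{nd})$ values of $f$ and has $O(n2^{nd})$ constraints.

For given $v$, the optimal slack is $\xi_Q(v)=(1+\delta_j^{-1}\max_{Z_Q}Gv)_+$. Hence (10) amounts to minimizing

$$J_n(v)=\frac12\|v\|_H^2-\langle g_n,v\rangle_H+\sum_{j=1}^nP_j(v),$$

where

$$P_j(v)=\alpha_j\sum_{Q\in\mathcal Q_j}\xi_Q(v),\qquad g_n=\sum_{j=1}^n\alpha_j\sum_{Q\in\mathcal Q_j}\zeta_QK(\cdot,c_Q).$$

By (8), we have $|\langle g_n,v\rangle_H|\le C\|v\|_{C^0}$ and $\|g_\infty-g_n\|_H\le Ch_n^\nu$. If $v$ is admissible, then $\xi_Q(v)\le1$, so $P_j(v)\le Ch_j^\nu$.

**Proposition 2.2** *Problem (10) has a unique solution $v_n$. For all $w\in H$ and all finite $j\le n$,*

$$J_n(w)\ge J_n(v_n)+\tfrac12\|w-v_n\|_H^2,\tag{11}$$

$$\|v_n\|_H\le C,\qquad Gv_n\le Ch_j^\nu\ \text{ on }Z.\tag{12}$$

*In particular, $v_\infty$ is admissible.*

*For finite $n$, (10) reduces to a finite-dimensional convex quadratic program, and*

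$$v_n(x)=g_n(x)+\sum_Q\sum_{z\in Z_Q}\beta_{Q,z}\,\lambda_z^yK(x,y),\qquad\lambda_z(v)=Lv(z),\tag{13}$$

*where the $-\beta_{Q,z}\ge0$ are KKT multipliers and $\lambda_z^y$ acts on the variable $y$. For any choice of multipliers and any $Q\in\mathcal Q_j$:*

- (a) *if $Gv_n(z)<-\delta_j$, then $\beta_{Q,z}=0$;*
- (b) *if $\xi_Q(v_n)>0$, then $\sum_{z\in Z_Q}\beta_{Q,z}=-\alpha_j/\delta_j$.*

PROOF: The functional $J_n-\frac12\|\cdot\|_H^2$ is convex and lower semicontinuous, and $J_n(0)\le C$ because $0$ is admissible. This gives existence, uniqueness and (11). From $J_n(v_n)\le C$ we obtain $\|v_n\|_H\le C$ and $\alpha_j\xi_Q(v_n)\le C$. Thus $Gv_n\le C\delta_j/\alpha_j$ on $Z_Q$, and (12) follows from (8) and (9).

For finite $n$, orthogonal projection shows that $v_n$ lies in the span of the Riesz representers of the finitely many functionals in (10). The constraints are affine, so KKT multipliers exist [5, Chapter 5]. Stationarity in $v$ is (13). Complementary slackness gives (a), and together with stationarity in $\xi_Q$ it gives (b). $\square$

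### 2.2 Convergence

The first lemma shows that an error in a differential inequality accumulates only for a limited time, however long the curve is.

**Lemma 2.3** *Let $0<\varepsilon\le1/8$ and $\eta\ge0$, and let $\omega:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. If $v\in H$ satisfies $Lv\le\omega(r)+\eta$ on $Z$, then every curve with $r_\gamma\le1/8$ satisfies*

$$v(\gamma(T))-v(\gamma(0))\le\int_0^T\omega(r_\gamma+\varepsilon)\,dt+C\eta\varepsilon^{-d}.$$

PROOF: Partition $D$ into at most $C\varepsilon^{-d}$ cells of diameter at most $\varepsilon/\kappa$. Put $t_0=0$. As long as $t_i\le T-1$, let $t_i'$ be the largest integer in $[t_i,T-1]$ for which $\gamma(t_i')$ and $\gamma(t_i)$ lie in the same cell, and put $t_{i+1}=t_i'+1$. Each cell is used at most once, so there are at most $C\varepsilon^{-d}$ steps.

By (5), we can move the initial point of $\gamma|_{[t_i',t_{i+1}]}$ to $\gamma(t_i)$ while increasing $r_\gamma$ by at most $\varepsilon$. The new curve has $z_\gamma\in Z$, and therefore

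$$v(\gamma(t_{i+1}))-v(\gamma(t_i))\le\int_{t_i'}^{t_{i+1}}\omega(r_\gamma+\varepsilon)\,dt+\eta.$$

The piece remaining after the last step has duration less than one, so it satisfies the corresponding estimate without modification. Summing proves the claim. $\square$

Taking $\eta=\psi(2\varepsilon)$ and $\omega=(\psi-\eta)_+$, we obtain for every admissible $v$

$$x\to_\varepsilon y,\quad0<\varepsilon\le1/8\quad\Longrightarrow\quad v(y)-v(x)\le C\varepsilon^{m-d}.\tag{14}$$

The second lemma constructs smooth solutions of differential inequalities.

**Lemma 2.4** *Let $0<\theta\le1/8$, let $F\in C(\mathbb R^d)$ be bounded, and let $\ell\in C(\mathbb R^{2d})$. Define*

$$W(y)=\inf\Big\{F(\gamma(0))+\int_0^T\ell(z_\gamma)\,dt\Big\},$$

*where the infimum is over all curves ending at $y$ with either $T=0$ or $\sup r_\gamma<\theta$. Assume that $W$ is bounded below. Then $W$ is measurable, $W\le F$, and $W=F$ outside $D$. Moreover,*

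$$L(W*\varrho_s)(z)\le\max_{|z'-z|\le\kappa s}\ell(z')\qquad\text{whenever }r(z)+\kappa s<\theta.$$

PROOF: The curve with $T=0$ gives $W\le F$, and no other allowed curve ends outside $D$. Small translates of an allowed curve are allowed, and their cost varies continuously. Hence $W$ is upper semicontinuous.

Let $z=(x,u)$ and $|a|\le s$, and consider $\gamma_a(t)=x-a+t(f(x)+u)$. For small $t$, uniformly in $a$, we have $|z_{\gamma_a}(t)-z|\le\kappa s$. So this segment may be appended to any allowed curve ending at $x-a$, which gives

$$W\big(x-a+t(f(x)+u)\big)-W(x-a)\le t\max_{|z'-z|\le\kappa s}\ell(z').$$

Integrate against $\varrho_s(a)\,da$, divide by $t$ and let $t\downarrow0$. $\square$

**Proposition 2.5** *For each $R>0$ there are $\tau_0,C>0$, depending also on $R$, with the following property. Suppose that $0<\tau\le\tau_0$, $\|v\|_H\le R$ and $Gv\le\tau^{m+1}$ on $Z$. Then there is an admissible $w$ with*

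$$\|w\|_H\le\|v\|_H+C\tau,\qquad\|w-v\|_{C^1}\le C\tau.$$

PROOF: Put $\varepsilon=\tau^2$, $C_1=m2^m$ and $\bar v=(1-C_1\tau)v$.

*Step 1: Creating a margin.* For $t\ge0$, (7) gives

$$\psi(t)-\psi(t-2\varepsilon)\le C_1\tau^2t^{m-1}\le C_1\tau(\psi(t)+\tau^m).$$

Hence, for small $\tau$, we have on $Z$

$$L\bar v\le(1-C_1\tau)b+\tau^{m+1}\le\psi(r-2\varepsilon)+C\tau^{m+1}.\tag{15}$$

*Step 2: Removing the error.* Define $W$ as in Lemma 2.4, with $F=\bar v$, $\ell=\psi(r-\varepsilon)$ and $\theta=1/8$. Lemma 2.3 with $\omega(t)=\psi(t-2\varepsilon)$ yields

$$0\le\bar v-W\le C\tau^{m+1-2d},$$

and $\bar v-W$ vanishes outside $D$. Let $s=\varepsilon/\kappa$ and $w=W*\varrho_s$. By (4) and the choice of $m$,

$$\|w-\bar v*\varrho_s\|_H\le C\tau^{m+1-2d-2\sigma}\le C\tau^2.$$

Using (4) again, we obtain $\|w\|_H\le\|v\|_H+C\tau^2$ and $\|w-\bar v\|_{C^1}\le C\tau^2$. This proves both estimates.

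*Step 3: Admissibility.* Where $r\le1/16$, Lemma 2.4 gives $Lw\le\psi(r)=b$. In the rest of $Z$ we have $b\ge16^{-m}$, and the first inequality of (15) gives

$$Lw\le b-C_116^{-m}\tau+C\tau^2\le b$$

for small $\tau$. $\square$

**Theorem 2.6** *Let $\mu=\nu^2/(2m+4)$. Under the assumptions of this section,*

$$\|v_n-v_\infty\|_H\le Ch_n^\mu\qquad\text{for all }n\in\mathbb N.$$

*If $\tilde f$ satisfies the same bounds as $f$, and $\tilde v_\infty$ is its solution for the same collocation points and the same $\zeta$, then*

$$\|v_\infty-\tilde v_\infty\|_H\le C\big(\sup\nolimits_D|f-\tilde f|\big)^\mu.$$

PROOF: *Step 1: Rate.* By (12) it suffices to consider large $n$. With $\tau=\varepsilon_n$ we then have $Gv_n\le C\tau^{m+2}\le\tau^{m+1}$. Let $w$ be the admissible function that Proposition 2.5 provides for $v_n$.

We have both $\xi_Q(w)\le1$ and $|\xi_Q(w)-\xi_Q(v_n)|\le C\tau/\delta_j\le C\tau/h_j$. Hence

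$$P_j(w)\le P_j(v_n)+Ch_j^\nu\min\{1,\tau/h_j\}\qquad(j\le n).$$

For $j>n$ we have $h_j\le\tau$, so the same bound holds without the term $P_j(v_n)$. Since $0<\nu<1$, the error terms sum to at most $C\tau^\nu$. The quadratic and linear terms increase by at most $C\tau$. Thus $J_\infty(w)\le J_n(v_n)+C\tau^\nu$, and

$$J_n(v_\infty)\le J_\infty(v_\infty)+Ch_n^\nu\le J_\infty(w)+Ch_n^\nu\le J_n(v_n)+C\tau^\nu.$$

As $\tau^\nu=h_n^{2\mu}$, the first claim follows from (11).

*Step 2: Dependence on $f$.* We may assume that $h_{n+1}<\sup_D|f-\tilde f|\le h_n$ for some $n\in\mathbb N$. On the ball given by (12), the two functionals satisfy $|J_n-\tilde J_n|\le Ch_n/\delta_n\le Ch_n^\nu$. So (11) gives $\|v_n-\tilde v_n\|_H^2\le Ch_n^\nu$. Now apply Step 1 to $f$ and to $\tilde f$. $\square$

## 3 Complete Lyapunov functions

We now derive the dynamical properties of $v_\infty$ by comparing it with two kinds of test functions. These occur only in the proofs. Put $C_0=3\kappa^2$.

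**Lemma 3.1** *Let $0<s\le1/(24\kappa)$.*

(a) *If $x_0\in D$ and $e(x_0)>C_0s$, there is an admissible $w$ with $\|w\|_H\le1$ such that $Gw(x,u)\le-cs^{m+1}$ for all $(x,u)\in Z$ with $|x-x_0|\le s$.*

(b) *If $x_0,y_0\in\mathcal R$, $e(x_0,y_0)>C_0s$ and $X\subset D$ is finite, there is $\phi\in H$ with*

$$\phi(x_0)-\phi(y_0)=1,\qquad\nabla\phi=0\text{ on }X\cup\mathcal R_s,\qquad\|\phi\|_H\le C\big((1+\#X)/s\big)^{\lceil\sigma\rceil}.$$

PROOF: Let $\chi:\mathbb R^d\to[0,1]$ be continuous, equal to $1$ for $|x-x_0|\le(\kappa+1)s$ and equal to $0$ for $|x-x_0|\ge2\kappa s$. In both parts we use Lemma 2.4 with $\theta=3\kappa s$ and put $\bar w=W*\varrho_s$.

(a) Take $F=0$ and $\ell(x,u)=-\chi(x)$. Suppose that an allowed curve met $\{\chi>0\}$ at two times at least one apart. Then (5) would give $e(x_0)\le3\kappa s+2\kappa^2s\le C_0s$, which is false. Hence $-1\le W\le0$.

Where $r\le\kappa s$, Lemma 2.4 gives $L\bar w\le0$, and $L\bar w\le-1$ if also $|x-x_0|\le s$. Moreover, $\|\bar w\|_H\le Cs^{-\sigma}$, and $|L\bar w|\le C/s$ on $Z$. Choose $c$ so small that $w=cs^{m+1}\bar w$ satisfies $\|w\|_H\le1$ and $|Lw|\le s^m/2$ on $Z$. Where $r>\kappa s$ we have $b\ge s^m$, and thus $Gw\le-s^m/2$. This proves (a).

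(b) After interchanging the points and changing the sign of $\phi$ if necessary, we may assume that $x_0\to_{C_0s}y_0$ fails. Take $F=-\chi$ and $\ell=0$. Then $-1\le W\le0$ and $\bar w(x_0)=-1$.

Suppose that $W(y')<0$ for some $y'$ with $|y'-y_0|\le s$. Then an allowed curve leads to $y'$ from a point $x'$ with $|x'-x_0|\le2\kappa s$. Since $e(x_0)=e(y_0)=0$, (5) gives $x_0\to_{C_0s}x'$ and $y'\to_{C_0s}y_0$. Concatenation yields a contradiction. Hence $\bar w(y_0)=0$.

Through each point of $\mathcal R_s$ there is a closed curve with $r_\gamma\le2s$. Since $L\bar w\le0$ where $r\le\kappa s$, we have $L\bar w(z_\gamma+(0,u))\le0$ for all $|u|\le s$. This means that

$$\tfrac d{dt}\bar w(\gamma)\le-s\|\nabla\bar w(\gamma)\|_1.$$

Integration around the curve shows that $\nabla\bar w=0$ on $\mathcal R_s$.

Some open subinterval of $(-1,0)$ of length $1/(1+\#X)$ misses $\bar w(X)$. Let $\vartheta$ be a rescaled smooth step function, equal to $1$ to the left of this interval and to $0$ to its right. Then $\phi=\vartheta\circ\bar w$ has the first two properties. It is supported in $[-1,2]^d$, and its derivatives of order $k$ are bounded by $C_k((1+\#X)/s)^k$. This gives the norm estimate. $\square$

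### 3.1 Strict decrease

**Proposition 3.2** *There is a constant $j_0$ with the following property. If $j$ is finite, $j_0\le j\le n\le\infty$, $x\in D$ and $e(x)>C_0\varepsilon_j$, then*

$$Gv_n(x,u)\le-\delta_j/2\qquad\text{for all }|u|\le1.$$

PROOF: Choose $Q\in\mathcal Q_j$ containing $x$, and suppose that $\xi_Q(v_n)>0$. Let $\bar J$ arise from $J_n$ by replacing the single term $\xi_Q(v)$ by $1+\delta_j^{-1}\max_{Z_Q}Gv$, without the positive part. Then $\bar J$ is convex and agrees with $J_n$ near $v_n$. Therefore $v_n$ is a global minimizer of $\bar J$.

Take $w$ from Lemma 3.1(a) with $x_0=x$ and $s=\varepsilon_j\ge\operatorname{diam}Q$. Since $w$ is admissible and $\|w\|_H\le1$, the unchanged terms of $\bar J(w)$ sum to at most $C$. By (8),

$$-C\le\bar J(v_n)\le\bar J(w)\le C-c\,\varepsilon_j^{m+1}\alpha_j/\delta_j\le C-c/\varepsilon_j.$$

This is impossible for large $j$. Hence $\xi_Q(v_n)=0$, that is, $Gv_n\le-\delta_j$ on $Z_Q$. The claim follows from (9) and $h_j/\delta_j\to0$. $\square$

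**Theorem 3.3** *Let $p=a_3(m+2)/\nu$. For every choice of $\zeta$, the function $v=v_\infty$ satisfies*

$$\dot v(x)\le-c\,e(x)^p\qquad(x\in\Omega),\tag{16}$$

$$|v(x)-v(y)|\le C\,e(x,y)^{m-d}\qquad(x,y\in\mathcal R).\tag{17}$$

*Moreover, $\nabla v=0$ on $\mathcal R$, and $v(\mathcal R)$ is a compact set of Lebesgue measure zero. In particular, (L1) and (L2) hold.*

PROOF: If $e(x)=0$, then (16) follows from admissibility. Otherwise let $j\ge j_0$ be minimal with $e(x)>C_0\varepsilon_j$. Then $\varepsilon_j\ge c\,e(x)$, and Proposition 3.2 gives $\dot v(x)\le-\delta_j/2=-\varepsilon_j^p/2$.

Estimate (17) follows from (14) if $e(x,y)<1/8$, and from the boundedness of $v$ otherwise. So $v$ is constant on components. These are invariant under the flow [6], hence $\dot v=0$ on $\mathcal R$. Admissibility then gives $\nabla v(x)\cdot u\le(2|u|)^m$ for $x\in\mathcal R$ and $|u|\le1$, which forces $\nabla v(x)=0$.

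By (6), we have $e(x,y)\le\kappa|x-y|$ on $\mathcal R$, and so

$$|v(x)-v(y)|\le C|x-y|^{m-d}\qquad(x,y\in\mathcal R).\tag{18}$$

For small $s$, the set $v(\mathcal R)$ is therefore covered by $Cs^{-d}$ intervals of length $Cs^{m-d}$. Since $m>2d$, it has measure zero. $\square$

### 3.2 The chain-recurrent set

For finite $n$, let $Y_n$ be the set of all $x$ such that $\beta_{Q,(x,u)}\ne0$ in (13) for some $u$ and some cube $Q$ of level at least $\lfloor\mu n\rfloor$. Fix an integer $k_0\ge1$ such that $\delta_{j+k_0}\le\delta_j/4$ for all $j$.

**Theorem 3.4** *There are constants $C,n_0$ such that, for $n\ge n_0$, every $\zeta$ and every choice of KKT multipliers,*

$$Y_n\subset\mathcal R_{\eta_n},\qquad\mathcal R\subset\{x:\operatorname{dist}(x,Y_n)\le\eta_n\},\qquad\text{where }\eta_n=Ch_n^{\mu^2}.$$

*Consequently, $Y_n\to\mathcal R$ in the Hausdorff distance if $\mathcal R\ne\emptyset$. If $\mathcal R=\emptyset$, then $Y_n=\emptyset$ for all large $n$.*

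PROOF: Put $k=\lfloor\mu n\rfloor$. If $e(x)>C_0\varepsilon_{k-k_0}$, then Proposition 3.2 gives

$$Gv_n(x,u)\le-\delta_{k-k_0}/2<-\delta_j\qquad\text{for all }j\ge k.$$

By Proposition 2.2(a), $x\notin Y_n$. Since $\varepsilon_{k-k_0}\le Ch_n^{\mu^2}$, the first inclusion follows.

Now let $x\in\mathcal R$, and choose $Q\in\mathcal Q_k$ containing $x$. Theorems 2.6 and 3.3 give

$$Gv_n(x,0)=\dot v_n(x)\ge-Ch_n^\mu\ge-Ch_k.$$

By (9), $\max_{Z_Q}Gv_n\ge-Ch_k>-\delta_k$ for large $n$, so $\xi_Q(v_n)>0$. By Proposition 2.2(b), $Q$ meets $Y_n$. Its diameter is at most $h_k^\nu\le Ch_n^{\mu^2}$.

The last statements follow because the compact sets $\mathcal R_\varepsilon$ decrease to $\mathcal R$. $\square$

### 3.3 Separation of the components

There may be uncountably many components, so it is not enough to separate each pair with probability one. We prove a quantitative estimate instead.

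**Theorem 3.5** *Let the $\zeta_Q$ be independent and uniformly distributed in $[-1,1]$. There is an exponent $q$, depending only on $d,\sigma,m,a_1,a_2,a_3$, with the following property. For given $f$ and $\Omega$, there is almost surely a number $c(\zeta)>0$ such that $v=v_\infty$ satisfies*

$$|v(x)-v(y)|\ge c(\zeta)\,e(x,y)^q\qquad\text{for all }x,y\in\mathcal R.$$

*In particular, $v_\infty$ is almost surely a complete Lyapunov function on $\Omega$.*

PROOF: Write $g=g_\infty$. If $v$ and $v'$ are the solutions for $g$ and $g'$, adding the two inequalities (11) gives

$$\|v'-v\|_H^2\le\langle g'-g,v'-v\rangle_H.\tag{19}$$

In particular, $v$ depends continuously, and hence measurably, on $\zeta$.

Below, $p_1,p_2>0$ are exponents with the same dependence as $q$. In Steps 1 and 2 we fix a small $s>0$ and points $x,y\in\mathcal R$ with $e(x,y)>C_0s$.

*Step 1: An orthogonality relation.* Let $j\ge j_0$ be minimal with $C_0\varepsilon_j\le s$, and put $X=X_1\cup\dots\cup X_{j+k_0}$. Then $\#X\le Cs^{-d(m+2)/\nu}$. Lemma 3.1(b) provides a function $\phi$, independent of $\zeta$, with

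$$\phi(x)-\phi(y)=1,\qquad\nabla\phi=0\text{ on }X\cup\mathcal R_s,\qquad\|\phi\|_H\le B:=Cs^{-p_1}.$$

Consider a collocation point $z=(x',u)$ of level $l$. If $\nabla\phi(x')=0$, then $G(v+t\phi)(z)$ does not depend on $t$. Otherwise $l>j+k_0$ and $e(x')>s$. In that case Proposition 3.2 gives

$$G(v+t\phi)(z)\le-\delta_j/4\le-\delta_l$$

for all small $|t|$, uniformly in $z$ and $l$, so $z$ does not contribute to the slack. Hence $\xi_Q(v+t\phi)=\xi_Q(v)$ for all cubes and all small $|t|$. Differentiating $J_\infty(v+t\phi)$ at $t=0$ yields

$$\langle v-g,\phi\rangle_H=0\qquad\text{for every }\zeta.\tag{20}$$

*Step 2: One pair of points.* Choose cubes $Q\ni x$ and $Q'\ni y$ of a common level $l$, and put

$$k=K(\cdot,c_Q)-K(\cdot,c_{Q'}),\qquad k^*=K(\cdot,x)-K(\cdot,y).$$

By (4) and (8), $\|k-k^*\|_H\le Ch_l^\nu$. Take the least $l$ for which this bound is at most $1/(4B)$. Then $\alpha_l\ge h_l\ge cB^{-1/\nu}$. Moreover, $\langle k,\phi\rangle_H\ge1/2$, and in particular $Q\ne Q'$.

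Increase $\zeta_Q$ and decrease $\zeta_{Q'}$ by $t>0$, staying within $[-1,1]$. This changes $g$ by $\alpha_ltk$. Let $\Delta$ be the resulting change of $v$. By (20), $\langle\Delta,\phi\rangle_H\ge\alpha_lt/2$, so $\|\Delta\|_H\ge\alpha_lt/(2B)$. By (19),

$$\langle k,\Delta\rangle_H\ge\frac{\|\Delta\|_H^2}{\alpha_lt}\ge\frac{\|\Delta\|_H}{2B}.$$

It follows that

$$\Delta(x)-\Delta(y)=\langle k^*,\Delta\rangle_H\ge\frac{\|\Delta\|_H}{4B}\ge\frac{\alpha_lt}{8B^2}.$$

Thus $v(x)-v(y)$ increases at least at the rate $\alpha_l/(8B^2)$ along every line of direction $(1,-1)$ in the square of parameters $(\zeta_Q,\zeta_{Q'})$. Fubini's theorem gives, for all $\lambda>0$,

$$\mathbb P\big(|v(x)-v(y)|\le\lambda\big)\le C\lambda B^2/\alpha_l\le C\lambda s^{-p_2}.\tag{21}$$

*Step 3: All pairs.* Let $s=2^{-i}$ and $\rho=s^{p_2+1}$. Choose a $\rho$-dense subset of $\mathcal R$ with at most $C\rho^{-d}$ points. Suppose that

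$$\text{there are }x,y\in\mathcal R\text{ with }e(x,y)>2C_0s\text{ and }|v(x)-v(y)|\le\rho^{m-d}.\tag{22}$$

By (6) and (18), the nearest points $x',y'$ of that subset satisfy $e(x',y')>C_0s$ and $|v(x')-v(y')|\le C\rho^{m-d}$. Since $m\ge3d+1$, (21) shows that the probability of such a pair $x',y'$ existing is at most

$$C\rho^{-2d}\rho^{m-d}s^{-p_2}\le C2^{-i}.$$

By the Borel–Cantelli lemma, almost surely (22) fails for all $i\ge i_0(\zeta)$. Given $x,y\in\mathcal R$ with $e(x,y)>0$, take the least $i\ge i_0(\zeta)$ with $e(x,y)>2C_02^{-i}$. With $q=(p_2+1)(m-d)$ we obtain

$$|v(x)-v(y)|>2^{-iq}\ge c(\zeta)\,e(x,y)^q.$$

By Lemma 2.1 this implies (L3), and Theorem 3.3 supplies (L1) and (L2). $\square$

## 4 Examples

The following examples explain the roles of the perturbation $u$ and of the random term. In both, $\Omega$ is the Euclidean disc of radius $1/4$ about the centre of $D=[0,1]^2$, and the coordinates $y$ have their origin at that centre.

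**Example 4.1** For $\dot y=(-y_2,y_1)$, the whole disc is a single chain-transitive component. Every smooth radial function satisfies $\dot v=0$, so the constraint $\dot v\le0$ does not enforce (L2). In contrast, (14) shows that every admissible function is constant on $\Omega$.

**Example 4.2** Let $f_0(y)=(y_1(1/64-y_1^2),-y_2)$. This gradient system has three components: the origin and the sinks $\pm a$, where $a=(1/8,0)$. Let $R_\theta$ be the rotation by $\theta$, and put $f_\theta(y)=R_\theta f_0(R_{-\theta}y)$. Since $f_0$ is odd, $f_\pi=f_0$.

Consider any rule $f\mapsto V_f\in C(\Omega)$ that is continuous along this family. The continuous function

$$\theta\mapsto V_{f_\theta}(R_\theta a)-V_{f_\theta}(-R_\theta a)$$

takes opposite values at $0$ and $\pi$, so it has a zero. Hence (L3) fails for some $f_\theta$. By Theorem 2.6, this applies to $v_\infty$ for each fixed $\zeta$. Theorem 3.5 therefore cannot hold for all $f$ and all $\zeta$.

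## 5 Conclusions

For every Lipschitz vector field and every compact region, the quadratic programs (10) converge, almost surely, to a complete Lyapunov function. Their multipliers identify the chain-recurrent set. The convergence rate of the functions is uniform over all fields with a given bound and Lipschitz constant, and no hyperbolicity is needed.

The results are asymptotic. A solution $v_n$ with finite $n$ need not satisfy $\dot v_n\le0$ everywhere. The Hausdorff convergence of $Y_n$ comes without a uniform rate, because it also depends on how fast $\mathcal R_\varepsilon$ shrinks to $\mathcal R$. Finally, the exponents have not been optimized: $d=2$, $\sigma=7/2$, $m=12$ and $(a_1,a_2,a_3)=(1/5,3/5,4/5)$ give $\mu=1/700$. The best possible exponent and the performance of (10) in computations remain open.
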